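# One Realizable Policy Is Enough: The Power and Necessity of Dataset Resets in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset Reset Policy Optimization (DR-PO; Chang et al., 2024) combines resets to offline states with a KL penalty, aiming to match every policy that the data covers. Its guarantee needs a critic class representing all iterates and trajectory-level coverage of a whole ball of policies. It also holds unchanged when resets are replaced by roll-ins. We show that resets make much more possible. Given two continuations of each dataset state, a single loss minimization matches every policy covered at the state-action level, with polynomially many samples, in any stochastic MDP. Besides the reward, only **one policy** must be realizable: the best covered policy for the KL-regularized objective. Both ingredients are necessary. With one continuation per dataset state, the problem needs exponentially many samples in the horizon, even given the optimal value function's class, logged trajectories, and unlimited resets within the learner's own episodes. With unrestricted resets, the optimal dependence on the KL coefficient $\lambda$ is $\lambda^{-2}$ up to logarithms, and the problem is exponentially hard at $\lambda=0$.

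## 1 Introduction

A typical pipeline for Reinforcement Learning from Human Feedback (RLHF) fits a reward model to offline comparisons and then optimizes it online. Chang et al. (2024) proposed reusing offline data in the second stage by restarting rollouts from logged states. They attribute the strength of their algorithm, DR-PO, to these resets together with KL regularization.

Their theory leaves the role of both ingredients open. As their Remark 5.1 notes, the analyzed reset can be replaced by rolling in the reference policy. Their theorem also assumes that the $Q$-function of every iterate is realizable, and it pays for trajectory-level density ratios, which can be exponential in the horizon. What can be learned with dataset resets that cannot be learned without them?

Our answer starts from the one thing a reset provides and a roll-in does not: *a second continuation of the same state*. DR-PO has two continuations available, the logged one and its own rollout, but uses only the latter. We introduce Paired Reset Policy Optimization (PR-PO), which multiplies their KL-shaped returns. This product, combined with a likelihood term, estimates an exact dual of the problem of finding the best covered policy.

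We make three contributions.

- **One policy suffices (Theorem 5.2).** PR-PO competes with every covered policy using polynomially many samples. It uses no value class, density-ratio class, completeness condition, or trajectory-level coverage.
- **Dataset resets are necessary (Theorem 6.1).** Under the same assumptions, roll-ins are exponentially weaker than resets. When the data includes an unknown demonstrator, resets to dataset states are also exponentially stronger than the same data combined with resets to the learner's own states.
- **Regularization is necessary (Theorem 6.2).** With any use of resets, the cost grows as $\lambda^{-2}$ until it becomes exponential in the horizon. A multilevel version of PR-PO attains this dependence.

## 2 Related Work

**Provably efficient RLHF.** Huang et al. (2024) compete with covered policies under realizability of one regularized policy, but in contextual bandits, where coverage concerns whole responses. Jia et al. (2025) showed that trajectory-level supervision can transfer under state-action coverage, and Ren and Xie (2026) develop this for offline policy optimization. Our treatment of reward error is a version of that observation.

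Our loss has familiar components. Policy log-ratios act as advantages in Rafailov et al. (2024). Gao et al. (2024) regress on pairs of continuations from a shared state. Liu et al. (2024) obtain pessimism from a likelihood term. Multiplying independent samples to estimate a squared mean goes back, in RL, to Baird (1995).

**Learning under realizability.** Zhan et al. (2022) compete with covered policies offline when a value function and a density ratio are both realizable. We borrow their idea of targeting the solution of a regularized occupancy program. Uehara et al. (2023) require a soft $Q$-function and a Lagrange multiplier. Value realizability alone faces the offline lower bounds of Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026). Our constructions use the technique, found in the first two, of hiding latent states in a random partition.

**Using resets in RL.** Classical guarantees for reset distributions need a policy class that supports greedy improvement (Kakade and Langford, 2002; Bagnell et al., 2003). Krishnamurthy et al. (2025) prove agnostic lower bounds, and give a positive result for Block MDPs under pushforward coverage. Li (2026) shows that realizability of the unregularized optimal policy does not make sampling from a reset distribution efficient. Mhammedi et al. (2024) learn with local resets under $Q^\star$-realizability and coverability, a condition on all policies. Setlur et al. (2026) separate learning from off-policy prefixes from on-policy learning without the data.

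We know of no earlier polynomial guarantee for general MDPs from one realizable policy and state-action coverage of the comparator alone. Our separation also differs in giving the competing learner both the data and a local simulator.

## 3 Preliminaries

**Markov decision processes.** Consider an MDP with horizon $H$, finite but arbitrarily large disjoint layers $\mathcal S_1,\dots,\mathcal S_H$, finitely many actions, transition kernel $P$, and an initial distribution. The reward $r^\star$ is nonnegative and sums to at most one on every trajectory. The known reference policy $p=\pi^{\mathrm{SFT}}$ gives every action positive probability. We disregard unreachable states.

Write $V^\pi$ for the expected return, and $d^\pi(s)$ and $d^\pi(s,a)$ for visitation probabilities. Let $\mathrm{KL}(\pi\Vert\pi')$ be the divergence between trajectory laws. The regularized objective is
$$J_\lambda(\pi)=V^\pi-\lambda\,\mathrm{KL}(\pi\Vert p).$$
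Its optimal policy is $\pi^\star_\lambda\propto p\exp(Q^\star_\lambda/\lambda)$, where $Q^\star_\lambda$ is the optimal soft $Q$-function. At $\lambda=0$ we take the policy that is uniform over optimal actions.

**RL from human feedback.** We observe $M$ pairs of independent trajectories from $p$. The first is preferred with probability $\Psi(r^\star(\tau)-r^\star(\tau'))$ for a known increasing link $\Psi$. Put $\kappa=1/\inf_{|x|\le1}\Psi'(x)$. The reward model $\widehat r$ is the maximum likelihood estimate in a finite class $\mathcal R\ni r^\star$, whose members obey the same bounds as $r^\star$.

**The ability to reset.** A separate dataset supplies independent states from distributions $\mu_h$ on $\mathcal S_h$, and the learner can restart from them. Write $\mu(s)=\mu_h(s)$ for $s\in\mathcal S_h$. The coverage coefficient of a policy is
$$C^\pi=\max_{s,a}\frac{d^\pi(s,a)}{\mu(s)\,p(a|s)},\qquad 0/0:=0 .$$
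Chang et al. analyze $\mu=d^p$, in which case $C^\pi$ is their coefficient $C_{\mathsf{ST}}$. We allow any $\mu$, including states from human demonstrations.

## 4 Paired Reset Policy Optimization

For any reward function $g$, let $Q^g$, $V^g$ and $A^g=Q^g-V^g$ be the value and advantage functions **of the reference policy** under $g$. Define
$$\langle f,f'\rangle=\sum_{s,a}\mu(s)p(a|s)f(s,a)f'(s,a),\qquad \|f\|^2=\langle f,f\rangle .$$
Each candidate $\pi$ defines a shaped reward $g_\pi=r^\star-\lambda\log(\pi/p)$. Given $\lambda>0$ and a coverage level $C\ge2$, our population loss is
$$\Phi(\pi)=\lambda\,\mathrm{KL}(p\Vert\pi)+\sqrt{HC}\,\|A^{g_\pi}\|. \tag{1}$$
The second term measures how much advantage the candidate leaves unexplained at dataset states. The first controls candidates whose errors lie elsewhere.

To estimate (1), define for a full or partial trajectory $\tau$
$$\ell_\pi(\tau)=\lambda\sum_{(s,a)\in\tau}\log\frac{\pi(a|s)}{p(a|s)},\qquad G_\pi(\tau)=\widehat r(\tau)-\ell_\pi(\tau).$$

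> **Algorithm 1: PR-PO**
>
> **Input:** the two datasets, classes $\mathcal R$ and $\Pi$, parameters $\lambda,C,N$.
>
> 1. Fit $\widehat r$ by maximum likelihood.
> 2. For $i=1,\dots,N$, draw a uniform step $h$, a state $s\sim\mu_h$, and a fair sign $\sigma_i$. Obtain two continuations $\tau_i,\tau_i'$ of $s$ under $p$. They share their first action if $\sigma_i=1$. All other randomness is independent.
> 3. Take $N$ independent complete trajectories $\xi_1,\dots,\xi_N$ from $p$.
> 4. Return a minimizer $\widehat\pi\in\Pi$ of
> $$\widehat\Phi(\pi)=-\frac1N\sum_i\ell_\pi(\xi_i)+\sqrt{HC}\,\widehat D(\pi),\qquad \widehat D(\pi)=\Big(\frac{2H}{N}\sum_i\sigma_iG_\pi(\tau_i)G_\pi(\tau_i')\Big)_+^{1/2}.$$

When the dataset consists of trajectories from $p$, these serve as the $\xi_i$ and their suffixes serve as the $\tau_i$. PR-PO then makes one new rollout per logged trajectory, as DR-PO does. All candidates are evaluated on the same rollouts.

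## 5 Theoretical Analysis

We first identify the policy that must be realizable. Let
$$\chi(\pi)=\sum_s\frac{d^\pi(s)^2}{\mu(s)}\sum_a\frac{(\pi(a|s)-p(a|s))^2}{p(a|s)} .$$
A state with $\mu(s)=0$ contributes zero if $d^\pi(s)=0$ or $\pi(\cdot|s)=p(\cdot|s)$, and infinity otherwise. Expanding the square gives $\chi(\pi)\le HC^\pi$. The **best covered policy** is
$$\pi_C=\arg\max\{J_\lambda(\pi):\chi(\pi)\le HC\}.$$
Appendix A.1 shows that it exists and is unique.

### 5.1 Theoretical Sample Complexity

**Assumption 5.1 (one realizable policy).** The finite class $\Pi$ contains $\pi_C$, and $|\lambda\log(\pi(a|s)/p(a|s))|\le1$ for all $\pi\in\Pi$ and all $(s,a)$.

The boundedness condition never excludes the target, because $\pi_C$ always satisfies it (Lemma A.2). If $C^{\pi^\star_\lambda}\le C$, then $\pi_C=\pi^\star_\lambda$, and the assumption is the usual realizability of the KL-regularized optimum.

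**Theorem 5.2.** *Suppose Assumption 5.1 holds. Let $\iota=\log(4|\Pi|/\delta)$, $N\ge\iota$, and*
$$\epsilon_{\mathrm R}=\|A^{\widehat r-r^\star}\|,\qquad \epsilon_{\mathrm{stat}}=11H^2\sqrt C\,(\iota/N)^{1/4}.$$
*With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{KL}(\pi_C\Vert\widehat\pi)\le\mathcal E:=\frac{2\sqrt{HC}\,\epsilon_{\mathrm R}+\epsilon_{\mathrm{stat}}}{\lambda}.$$
*On this event $V^{\pi_C}-V^{\widehat\pi}\le\sqrt{\mathcal E/2}$, and every policy $\pi$ with $C^\pi\le C$, inside $\Pi$ or not, satisfies*
$$V^\pi-V^{\widehat\pi}\le\lambda H\log C+\sqrt{\mathcal E/2}. \tag{2}$$
*If $\widehat D$ is replaced by the multilevel estimator of Appendix A.2, using a budget of $N\ge720\iota$ rollouts, the same conclusions hold with*
$$\epsilon_{\mathrm{stat}}=O\Big(H^2\sqrt{C\iota\log^3(N)/N}\Big).$$

The first term of (2) is the bias from regularization. The second collects the reward error and the sampling error. Neither involves the number of states or a coverage coefficient of the learned policy.

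**Corollary 5.3.** *Let $\mu=d^p$, $\epsilon\in(0,1)$ and $\lambda=\epsilon/(2H\log C)$, and suppose Assumption 5.1 holds. With probability at least $1-2\delta$, PR-PO is within $\epsilon$ of every policy with $C_{\mathsf{ST}}\le C$, using*
$$M=O\Big(\frac{HC\kappa^2\log(|\mathcal R|/\delta)}{\lambda^2\epsilon^4}\Big),\qquad N=O\Big(\frac{H^8C^2\iota}{\lambda^4\epsilon^8}\Big).$$
*The multilevel version needs $N=\widetilde O\big(H^4C\iota/(\lambda^2\epsilon^4)\big)$.*

This is the guarantee that DR-PO aims for, without its critic class and without its trajectory-level coefficients $C_{\mathsf{TR}}$ and $C_{\mathsf{SFT}}$. The two realizability assumptions are formally incomparable. Ours concerns one policy, fixed before any data is drawn.

**Remark 5.4 (misspecification).** Suppose $\Pi$ contains only a policy $\pi$ with $|\lambda\log(\pi/\pi_C)|\le\zeta$ everywhere. Then $\Phi(\pi)-\Phi(\pi_C)\le3H^2\sqrt C\zeta$, and the same proof adds this quantity to $\epsilon_{\mathrm{stat}}$.

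## 6 Lower Bounds

Fix $n\ge2$, $H=2n+1$, and $0\le\lambda\le1/(12n^2)$. Call a family of MDPs with datasets **benign** if:

- there are two actions, $p$ is uniform, and the reward function is known;
- known classes of size at most $2^n$ contain $\pi^\star_\lambda$ and $Q^\star_\lambda$ for every member;
- every member has $C^{\pi^\star_\lambda}\le40$.

We count all sampled transitions, logged or simulated, including draws of initial states. The returned policy is deployed without a simulator. An algorithm **fails** if $V^{\pi^\star_\lambda}-\mathbb E V^{\widehat\pi}\ge1/8$ on some member.

At $\lambda=1/(12n^2)$, Theorem 5.2 shows that PR-PO succeeds on every benign family with $\mathrm{poly}(H)$ transitions.

### 6.1 Are Dataset Resets Necessary?

Consider three forms of access:

1. Observe complete logged trajectories.
2. Observe a prefix of a fresh logged trajectory and continue it once, without seeing its logged continuation.
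3. Run episodes from the initial distribution, with arbitrary resets to states of these episodes.

**Theorem 6.1.** *In each of the following cases there is a benign family on which every algorithm using at most $\frac1{20}(4/3)^{\lfloor n/2\rfloor}-H$ transitions fails.*

*(a) The data is generated by $p$, and the algorithm has access 1 and 2.*

*(b) The data is an equal mixture of trajectories from $p$ and from an unknown Markov policy, and the algorithm has access 1, 2 and 3.*

Part (a) covers ordinary online RL, roll-in methods, and DR-PO as analyzed by Chang et al. Part (b) shows that branching must happen at the dataset's states. In both cases, a second continuation changes the cost from exponential to polynomial.

### 6.2 Is Regularization Necessary?

**Theorem 6.2.** *There is a benign family, with data generated by $p$, on which every algorithm using at most*
$$10^{-5}\min\{2^n,\;n^{-4}\lambda^{-2}\}-H$$
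*transitions fails, even if it may reset any number of times to any state it has seen. At $\lambda=0$ the minimum is $2^n$.*

The factor $\lambda^{-2}$ of multilevel PR-PO is therefore optimal until the exponential regime is reached. The reward is known here, so the KL penalty has a statistical role separate from preventing reward hacking.

**Remark 6.3.** Assumption 5.1 cannot be replaced by realizability of $\pi^\star_\lambda$ when that policy is uncovered. Appendix B.3 gives a family where $\pi^\star_\lambda$ and $Q^\star_\lambda$ are realizable, yet competing with a policy of coverage at most $8$ takes $2^{\Omega(H)}$ transitions.

## 7 Conclusion

Dataset resets and KL regularization together reduce competing with covered policies to fitting one policy. Removing either makes the problem exponentially hard.

Some limitations remain. We have not optimized the exponents of $H$ and $\epsilon$, and Algorithm 1 assumes an oracle for a generally nonconvex loss. The lower bounds use stochastic environments in which different histories merge, so they do not apply to single-turn text generation.

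## References

- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming.
- Baird (1995). Residual algorithms: Reinforcement learning with function approximation.
- Chang, Zhan, Oertell, Brantley, Misra, Lee, Sun (2024). Dataset reset policy optimization for RLHF. arXiv:2404.08495.
- Foster, Krishnamurthy, Simchi-Levi, Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. arXiv:2111.10919.
- Gao et al. (2024). Regressing the relative future: Efficient policy optimization for multi-turn RLHF.
- Giles (2008). Multilevel Monte Carlo path simulation.
- Huang et al. (2024). Correcting the mythos of KL-regularization.
- Jia, Rakhlin, Sekhari, Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Jia, Rakhlin, Xie (2025). Do we need to verify step by step?
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning.
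- Krishnamurthy, Li, Sekhari (2025). The role of environment access in agnostic reinforcement learning.
- Li (2026). The sample complexity of policy learning with mu-resets. arXiv:2608.07772.
- H. Liu, Snyder, Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- Z. Liu et al. (2024). Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning.
- Rafailov, Hejna, Park, Finn (2024). From $r$ to $Q^\star$: Your language model is secretly a Q-function.
- Ren, Xie (2026). When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.
- Setlur, Wang, Cohen, Rashidinejad, Xie (2026). Reuse your FLOPs. arXiv:2601.18795.
- Uehara, Kallus, Lee, Sun (2023). Offline minimax soft-Q-learning under realizability and partial coverage.
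- Zhan, Huang, Huang, Jiang, Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634.

## A Proof of Theorem 5.2

We show that excess population loss controls the divergence from $\pi_C$, estimate the loss uniformly over $\Pi$, and convert divergence into suboptimality.

### A.1 Duality

Let $\mathcal W$ be the space of functions $w$ that vanish where $\mu(s)=0$ and satisfy $\sum_a p(a|s)w(s,a)=0$ at every state. Starting from the initial distribution, define a signed flow by
$$d_w(s,a)=p(a|s)\big(d_w(s)+\mu(s)w(s,a)\big),\qquad d_w(s')=\sum_{s,a}d_w(s,a)P(s'|s,a).$$
The map $w\mapsto d_w$ is affine, $d_0=d^p$, and $\sum_a d_w(s,a)=d_w(s)$. Hence $d_w$ is the occupancy of a policy exactly when it is nonnegative.

Conversely, a policy with finite $\chi(\pi)$ has $d^\pi=d_w$, where $w=d^\pi(s)(\pi/p-1)/\mu(s)$ on the support of $\mu$. For this $w$ we have $\|w\|^2=\chi(\pi)$.

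For any reward $g$, substitute $g=A^g+V^g-PV^g$ and telescope. Since $A^g$ has mean zero under $p(\cdot|s)$,
$$\sum_{s,a}d_w(s,a)g(s,a)=\sum_{s,a}d^p(s,a)g(s,a)+\langle w,A^g\rangle. \tag{3}$$

In terms of occupancies,
$$J_\lambda(d)=\sum_{s,a}d(s,a)r^\star(s,a)-\lambda\sum_s\Omega_s(d),\qquad \Omega_s(d)=\sum_a d(s,a)\log\frac{d(s,a)}{d(s)p(a|s)} .$$
This is continuous on the compact set $\{d_w\ge0:\|w\|^2\le HC\}$, which contains $d^p$. Let $d^\dagger=d_{w^\dagger}$ be a maximizer and $\pi_C$ its policy. Write $V^\dagger$ and $A^\dagger$ for $V^g$ and $A^g$ at $g=g_{\pi_C}$.

**Lemma A.1.** *Every policy $\pi$ with full support satisfies*
$$\Phi(\pi)-\Phi(\pi_C)\ge\lambda\,\mathrm{KL}(\pi_C\Vert\pi).$$

*Proof.* **Step 1: $d^\dagger$ is strictly positive.** Suppose $d^\dagger(s)>0$ and $d^\dagger(s,a)=0$. The flow $d^t=(1-t)d^\dagger+td^p$ is feasible. Each $\Omega_{s'}$ is convex, nonnegative, and zero at $d^p$, so $\Omega_{s'}(d^t)\le\Omega_{s'}(d^\dagger)$. At $s$, since $d^p(s,a)>0$,
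$$\Omega_s(d^t)=\Omega_s(d^\dagger)-c\,t\log(1/t)+O(t)\quad\text{for some }c>0 .$$
The reward changes by $O(t)$, so $d^t$ improves on $d^\dagger$ for small $t$, a contradiction. Thus $\pi_C$ takes every action wherever it arrives, and it reaches every state.

**Step 2: first-order optimality.** By Step 1, the constraint $d_w\ge0$ is inactive near $w^\dagger$, and $J_\lambda$ is differentiable at $d^\dagger$ with gradient $g_{\pi_C}$. By (3),
$$\langle w-w^\dagger,A^\dagger\rangle\le0\qquad\text{for all }w\in\mathcal W\text{ with }\|w\|^2\le HC .$$
The restriction of $A^\dagger$ to the support of $\mu$ belongs to $\mathcal W$. Therefore
$$\langle w^\dagger,A^\dagger\rangle=\sqrt{HC}\,\|A^\dagger\|. \tag{4}$$

**Step 3: comparison.** Note that $\sum d^pg_\pi=V^p+\lambda\,\mathrm{KL}(p\Vert\pi)$. Cauchy–Schwarz and (3) give
$$V^p+\Phi(\pi)\ \ge\ \sum d^pg_\pi+\langle w^\dagger,A^{g_\pi}\rangle=\sum d^\dagger g_\pi=J_\lambda(\pi_C)+\lambda\,\mathrm{KL}(\pi_C\Vert\pi).$$
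By (4), equality holds at $\pi=\pi_C$. Subtracting proves the lemma. ∎

The argument applies to any maximizer. All maximizers thus have the same loss, and the lemma forces them to coincide.

**Lemma A.2.** *We have $|\lambda\log(\pi_C/p)|\le1$ everywhere.*

*Proof.* Off the support of $\mu$, $\pi_C=p$. On the support, (4) gives $A^\dagger=\gamma w^\dagger$ for some $\gamma\ge0$, and $w^\dagger$ has the sign of $\pi_C-p$. So at every state
$$\mathbb E_{a\sim\pi_C}A^\dagger(s,a)=\sum_a(\pi_C(a|s)-p(a|s))A^\dagger(s,a)\ge0 .$$
Telescoping along $\pi_C$ from $s$ yields
$$V^\dagger(s)=\mathbb E_{\pi_C}\Big[\sum(g_{\pi_C}-A^\dagger)\,\Big|\,s\Big]\le\mathbb E_{\pi_C}\Big[\sum r^\star\,\Big|\,s\Big].$$
By definition, $V^\dagger(s)$ is the return of $p$ from $s$ plus $\lambda$ times a KL divergence, so it is nonnegative. Hence $V^\dagger$ and $r^\star+PV^\dagger$ both lie in $[0,1]$. On the support of $\mu$,
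$$\lambda\log(\pi_C/p)+\gamma w^\dagger=r^\star+PV^\dagger-V^\dagger\in[-1,1].$$
The two terms on the left never have opposite signs, which proves the claim. ∎

### A.2 Estimation Error

Condition on $\widehat r$. Let $\widehat g_\pi=\widehat r-\lambda\log(\pi/p)$ and $D(\pi)=\|A^{\widehat g_\pi}\|$. Advantages are linear in the reward, so
$$\big|D(\pi)-\|A^{g_\pi}\|\big|\le\epsilon_{\mathrm R}. \tag{5}$$
Assumption 5.1 gives $|\ell_\pi|\le H$ and $|G_\pi|\le2H$. By Hoeffding's inequality, with probability at least $1-\delta/2$, for all $\pi\in\Pi$,
$$\Big|-\frac1N\sum_i\ell_\pi(\xi_i)-\lambda\,\mathrm{KL}(p\Vert\pi)\Big|\le H\sqrt{2\iota/N}. \tag{6}$$

**The paired estimator.** Given the state $s$, the product $G_\pi(\tau_i)G_\pi(\tau_i')$ has mean $\mathbb E_{a\sim p}Q^{\widehat g_\pi}(s,a)^2$ if $\sigma_i=1$, and mean $V^{\widehat g_\pi}(s)^2$ otherwise. The difference is $\mathbb E_{a\sim p}A^{\widehat g_\pi}(s,a)^2$. Hence
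$$\mathbb E\big[2H\sigma_iG_\pi(\tau_i)G_\pi(\tau_i')\big]=D(\pi)^2 .$$
This variable is bounded by $8H^3$ in absolute value. Apply Hoeffding's inequality and $|\sqrt{x_+}-\sqrt y|\le\sqrt{|x-y|}$. With probability at least $1-\delta/2$, for all $\pi\in\Pi$,
$$|\widehat D(\pi)-D(\pi)|\le4H^{3/2}(\iota/N)^{1/4}. \tag{7}$$

**The multilevel estimator.** We use the telescoping method of Giles (2008), with a threshold at each level. Fix $L\ge1$, and put $b=4H$ and $t_j=b2^{-j}$.

Draw a uniform $h$, then $s\sim\mu_h$ and $a\sim p(\cdot|s)$. Abbreviate $A=A^{\widehat g_\pi}(s,a)$ and $\alpha^2=\mathbb EA^2=D(\pi)^2/H$. For $1\le j\le L$, let $\widehat A_j$ average $8L4^j$ independent copies of $G_\pi(\tau)-G_\pi(\tau')$. Here $\tau$ starts from $(s,a)$, $\tau'$ starts from $s$, and both follow $p$. Define
$$F_0=0,\qquad F_j=(|\widehat A_j|-t_j)_+^2\in[0,b^2].$$

Hoeffding's inequality gives $|\widehat A_j-A|\le t_j$ except with probability $2e^{-4L}\le16^{-L}$. On that event,
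$$(|A|-2t_j)_+^2\le F_j\le A^2 ,$$
and this always holds for $j=0$. When it holds at levels $j-1$ and $j$, we have $|F_j-F_{j-1}|\le8|A|t_j$. Consequently,
$$\mathbb E(F_j-F_{j-1})^2\le64t_j^2\alpha^2+2t_L^4,\qquad |\mathbb EF_L-\alpha^2|\le4t_L\alpha+t_L^2 .$$

For each $j$, average $F_j-F_{j-1}$ over $4^{L-j}$ fresh draws, and let $Z$ be the sum of these averages. Then $\mathbb EZ=\mathbb EF_L$ and $\operatorname{Var}Z\le L(64t_L^2\alpha^2+2t_L^4)$.

Put $u=20\sqrt L\,t_L$. By Chebyshev's inequality, $|Z-\alpha^2|\le u\alpha+u^2$ with probability at least $3/4$. Considering $\alpha\ge u$ and $\alpha<u$ separately, this implies $|\sqrt{Z_+}-\alpha|\le2u$.

Let $\widehat D(\pi)$ be the median of $\lceil8\iota\rceil$ independent copies of $\sqrt{HZ_+}$. Its error exceeds $2u\sqrt H$ with probability at most $e^{-\iota}$. The rollouts do not depend on $\pi$, and there are at most $20\lceil8\iota\rceil L^24^L$ of them. Choose the largest $L$ for which this is at most $N$. With probability at least $1-\delta/2$, for all $\pi\in\Pi$,
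$$|\widehat D(\pi)-D(\pi)|=O\Big(H^{3/2}\sqrt{\iota\log^3(N)/N}\Big). \tag{8}$$

### A.3 Suboptimality Gap

Since $\pi_C\in\Pi$, Lemma A.1 and (5)–(7) give
$$\lambda\,\mathrm{KL}(\pi_C\Vert\widehat\pi)\le2\max_{\pi\in\Pi}|\widehat\Phi(\pi)-\Phi(\pi)|\le2\sqrt{HC}\,\epsilon_{\mathrm R}+\epsilon_{\mathrm{stat}} .$$
Using (8) in place of (7) gives the multilevel bound. Returns lie in $[0,1]$, so Pinsker's inequality gives $V^{\pi_C}-V^{\widehat\pi}\le\sqrt{\mathcal E/2}$.

If $C^\pi\le C$, then
$$\mathrm{KL}(\pi\Vert p)=\sum_{s,a}d^\pi(s,a)\log\frac{d^\pi(s,a)}{\mu(s)p(a|s)}-\sum_sd^\pi(s)\log\frac{d^\pi(s)}{\mu(s)}\le H\log C .$$
Such a policy also has $\chi(\pi)\le HC$. Therefore
$$V^{\pi_C}\ge J_\lambda(\pi_C)\ge J_\lambda(\pi)\ge V^\pi-\lambda H\log C,$$
which proves (2). ∎

**Proof of Corollary 5.3.** Put $e=\widehat r-r^\star$. Lemma C.2 of Chang et al. (2024) states that, with probability at least $1-\delta$,
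$$\mathbb E_{\tau,\tau'\sim p}\,(e(\tau)-e(\tau'))^2\le c_1\kappa^2\log(|\mathcal R|/\delta)/M$$
for a universal constant $c_1$. The left side equals $2\operatorname{Var}_p e(\tau)$.

Reveal the states and actions of $\tau\sim p$ one at a time. The Doob martingale of $e(\tau)$ has increment $A^e(s_h,a_h)$ when $a_h$ is revealed. Its increments are orthogonal and $\mu=d^p$, so $\epsilon_{\mathrm R}^2\le\operatorname{Var}_p e(\tau)$. The stated sample sizes then make $\mathcal E\le\epsilon^2/2$ in (2). ∎

## B Proofs of the Lower Bounds

### B.1 A Common Construction

An instance has a secret word $\theta\in\{0,1\}^n$. Playing $\theta$ leads to a safe exit. Other play may lead to a lock, which compensates an agent who knows $\theta$ and is useless to one who does not. This compensation makes the optimal values independent of the latent state. A random audit of one action gives the optimal policy a reason to play $\theta$.

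**Steps $1,\dots,n$.** The actions drive a finite latent Markov chain $z_1,\dots,z_{n+1}$, specified below. The state at step $h$ consists of a *record* and a *tag*.

- The record is initially empty. After action $a_h$ it is overwritten by $(h,a_h)$ with probability $1/h$. A record $(t,a)$ is *correct* if $a=\theta_t$.
- Each layer has a large tag set $X$, partitioned into equal cells indexed by the latent values. The tag is uniform in the cell of $z_h$.

The tag determines $z_h$, so the process is Markov. After step $n$ the record is frozen. Let $o=1$ if it is correct and $o=0$ otherwise. The episode then takes the *safe* exit or the *lock* exit, with probabilities depending on $(z_{n+1},o)$.

**Steps $n+1,\dots,2n$.** The state displays the record and the exit. The final state is a bit $s_H$, and the only reward is $s_H$.

- After the safe exit, actions have no effect, and $s_H=1$ with probability $v_{\mathrm{safe}}(o)$.
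- After the lock exit, the state stores the actions typed since the exit. If they spell $\theta$, then $s_H=1$ with probability $q(v_{\mathrm{lock}}(o))$. Otherwise $s_H=0$.

Here $v_{\mathrm{safe}},v_{\mathrm{lock}}\in[0,1/2]$ and
$$q(v)=\lambda\log\big(1+2^n(e^{v/\lambda}-1)\big)\le v+n\lambda\log2\le1,$$
with $q(v)=v$ at $\lambda=0$. The optimal soft value on entering the lock is $\lambda\log(1-2^{-n}+2^{-n}e^{q/\lambda})=v_{\mathrm{lock}}(o)$.

In every version, playing $\theta$ leads to the safe exit, and for some $\Delta\in[0,1/4]$,
$$\mathbb E\,[\,v_{\mathrm{exit}}(o)\mid z_{n+1},o\,]=\tfrac12-\Delta(1-o). \tag{9}$$
Let $\pi^\theta$ play $\theta$ and then act uniformly.

**Lemma B.1.** *Within each version, $Q^\star_\lambda$ and $\pi^\star_\lambda$ depend only on $\theta$. Also $V^{\pi^\theta}=1/2$ and $V^{\pi^\star_\lambda}\ge0.47$. If $\Delta>0$ and $\Delta\ge3n^2\lambda$, then $d^{\pi^\star_\lambda}\le d^{\pi^\theta}+d^p$ on state-action pairs.*

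*Proof.* After step $n$ the first claim is immediate. For $h\le n$, backward induction from (9) gives constants $k_h$ such that
$$Q^\star_\lambda(s,a)=k_h-\frac{\Delta(h-1)}n\,\mathbf 1\{\text{record incorrect}\}-\frac\Delta n\,\mathbf 1\{a\ne\theta_h\}.$$
Indeed, an incorrect record at step $h+1$ costs $\Delta h/n$, and the record is overwritten with probability $1/h$. This formula does not involve the tag.

The policy $\pi^\theta$ has $o=1$ and exits safely, so its value is $1/2$. Hence
$$V^{\pi^\star_\lambda}\ge J_\lambda(\pi^\theta)=\tfrac12-n\lambda\log2\ge0.47 .$$

Under the stated condition on $\Delta$, the optimal policy errs at each of the first $n$ steps with probability at most $e^{-3n}\le2^{-H}$. Any trajectory prefix containing such an error is therefore no more likely under $\pi^\star_\lambda$ than under $p$. Any other prefix is no more likely than under $\pi^\theta$, since $\pi^\star_\lambda$ is uniform after the safe exit. Summing over prefixes proves the last claim. ∎

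**Removing the tags.** Draw $\theta$ and the partitions uniformly. Append one evaluation episode of $\widehat\pi$ to the algorithm's interaction, giving at most $T$ transitions in total.

Condition on $\theta$, the latent values, and the earlier tags, assumed distinct within each layer. If there are at most $K$ cells, the next tag repeats an earlier one with probability at most $TK/|X|$. Otherwise it is uniform among the unused tags, by symmetry of the partition.

Take $|X|\ge100T^2K$. At a cost of $0.01$ in total variation, we may then assume that every tag is a uniformly random unused symbol, independent of $\theta$ and the latent values. By Lemma B.1, it suffices to show that the evaluation episode in this experiment has expected reward at most $0.30$.

### B.2 Proof of Theorem 6.1

**The instance.** The latent values are $\mathsf{on}_0,\mathsf{on}_1,\mathsf{off}_0,\mathsf{off}_1,\mathsf{dead}$, and $z_1=\mathsf{on}_1$.

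- At $\mathsf{on}_y$, the action $\theta_h$ preserves the latent value. The other action leads to $\mathsf{off}_j$ for a fresh fair bit $j$.
- At $\mathsf{off}_j$, the action $j$ leads to $\mathsf{on}_y$ for a fresh fair bit $y$. The other action does the same in case (a), and leads to $\mathsf{dead}$ in case (b).
- The value $\mathsf{dead}$ is absorbing.

If $o=1$ and $z_{n+1}=\mathsf{on}_y$, the exit is safe exactly when $y=1$. In all other cases it is a fresh fair coin. Set $v_{\mathrm{safe}}=1/2$ and $v_{\mathrm{lock}}(o)=o/2$. Then (9) holds with $\Delta=1/4\ge3n^2\lambda$.

In case (a), the *demonstrator* is $p$. In case (b), it plays $j$ at $\mathsf{off}_j$ and acts uniformly elsewhere. In both cases it never reaches $\mathsf{dead}$. Its actions are independent fair bits, and they are independent of the bits $y$.

**Coverage.** At step 1 all policies have the same state distribution. At a step $2\le h\le n$, the policy $\pi^\theta$ has latent value $\mathsf{on}_1$ and record $(t,\theta_t)$, with $t$ uniform below $h$.

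Under the demonstrator, the record index has the same law and is independent of the actions and latent values. The event $\{a_t=\theta_t,\ a_{h-1}=\theta_{h-1}\}$ has probability at least $1/4$. It implies $z_h\in\{\mathsf{on}_0,\mathsf{on}_1\}$, and given the actions, $\mathsf{on}_1$ has probability at least $1/2$. So the state density ratio is at most $8$.

Given its actions and record, the demonstrator exits safely with probability at least $1/2$. The state ratio after step $n$ is therefore at most $4$. Actions cost a factor of two, and the mixture in case (b) costs another. Lemma B.1 gives $C^{\pi^\star_\lambda}\le32+2$, so the family is benign.

**Indistinguishability.** In the *null experiment*, logged actions are uniform, every exit is a fresh fair coin, and the lock never pays. Its transcript is independent of $\theta$, and its evaluation reward has mean $1/4$.

Consider an episode obtained by access 1 or 2, or the evaluation episode. It is a single path. Given $\theta$ and the preceding observations, each logged action is uniform. If the first $n$ actions differ from $\theta$, the path has left its initial value $\mathsf{on}_1$. Any later bit $y$ is fresh and affects nothing observed before the exit, so the exit is a fair coin. The episode thus has the null law unless its first $n$ actions, or its lock actions, spell $\theta$.

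For access 3 in case (b), simulate the latent chain alongside the null experiment without letting it affect the observations. The experiments agree at an exit whenever $z_{n+1}=\mathsf{dead}$. They agree at a lock unless its actions spell $\theta$.

Condition on the null transcript and fix a path obtained by access 3. Its actions are now fixed, while $\theta$ and the bits $j$ remain independent and uniform. From an $\mathsf{on}$ value, the path dies within two steps with probability $1/4$. From an $\mathsf{off}$ value, it dies in one step with probability $1/2$. It therefore survives with probability at most $(3/4)^{\lfloor n/2\rfloor}$.

A given word equals $\theta$ with probability $2^{-n}$, and each transition presents at most one opportunity for disagreement. Coupling until the first disagreement bounds the evaluation reward by
$$\tfrac14+T(3/4)^{\lfloor n/2\rfloor}\le0.30 . \qquad ∎$$

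### B.3 Proof of Theorem 6.2

**The instance.** The latent value $z_1$ is a table $\{0,1\}^n\to\{0,1\}$, drawn anew with each initial state. Its entries are independent fair bits, except that $z_1(\theta)=1$. Actions restrict the table: $z_{h+1}=z_h(a_h,\cdot)$. The exit is safe exactly when $z_{n+1}=1$. Set
$$\Delta=\max\{3n^2\lambda,\,2^{-n}\}\le\tfrac14,\qquad v_{\mathrm{safe}}(o)=v_{\mathrm{lock}}(o)=\tfrac12-\Delta(1-o).$$
Then (9) holds.

**Coverage.** Under $\pi^\theta$, the table $z_h$ is uniform subject to $z_h(\theta_h,\dots,\theta_n)=1$. Under $p$, given any past actions, it has either this law or the uniform law. The table thus costs a factor of at most two in density, as do the record and the action. After step $n$ the ratio is at most $4$. Hence $C^{\pi^\theta}\le8$, and Lemma B.1 gives $C^{\pi^\star_\lambda}\le9$.

**Indistinguishability.** The algorithm can generate the dataset itself, so we treat every transition as a simulator query. Define two auxiliary experiments.

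- In $E_1$, all table entries are fair and the lock never pays.
- In $E_0$, additionally, the safe exit always pays with probability $1/2$.

The real experiment and $E_1$ can be coupled until a *hit*, meaning a path whose first $n$ actions, or whose lock actions, spell $\theta$. In $E_0$ the transcript is independent of $\theta$. There, a hit has probability at most $T2^{-n}$, and the evaluation reward has mean $1/4$.

Since $\mathrm{KL}(\mathrm{Ber}(\frac12-\Delta)\Vert\mathrm{Ber}(\frac12))\le4\Delta^2$, the chain rule and Pinsker's inequality show that the joint laws of $\theta$ and the transcript under $E_1$ and $E_0$ are within $\Delta\sqrt{2T}$ in total variation. The real evaluation reward therefore has mean at most
$$\tfrac14+T2^{-n}+2\Delta\sqrt{2T}.$$
For $T\le10^{-5}\min\{2^n,n^{-4}\lambda^{-2}\}$ we have $\Delta^2T\le9\cdot10^{-5}$, and this bound is below $0.28$. ∎

For Remark 6.3, use the same instance with $\Delta=0$. Lemma B.1 still gives realizability of $\pi^\star_\lambda$ and $Q^\star_\lambda$. The policy $\pi^\theta$ still has value $1/2$ and coverage at most $8$. Every algorithm's expected value, averaged over the family, is at most $0.26+T2^{-n}$.
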